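\documentclass[10pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\DeclareMathOperator{\Ima}{Im}

\begin{document}

\title{Regional Controllability of Riemann--Liouville Semilinear Equations:\\
A Counterexample and a Weaker Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine a theorem of Tajani, El Alaoui and Torres, which asserts that a
Riemann--Liouville semilinear system with finitely many actuators is exactly
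controllable in a region whenever its linear part is approximately controllable
there. The theorem is false as stated, so no proof of it at full strength can be
given. For actuators in the state space $H^1(\Omega)$, a globally Lipschitz
nonlinearity and any order in $(1/2,1]$, we show that the reachable states form a
meagre set, and we give systems of this kind that satisfy all the hypotheses.
We then prove a weaker statement, with the same form of control, from Brouwer's
theorem. A given finite-dimensional projection of the target is reached exactly
under a smallness condition. If the nonlinearity is bounded and the semigroup is
compact, no smallness is needed, and the whole target is also approximated. A last
example shows that the original hypotheses do not even imply approximate
controllability.

\medskip
\noindent\textbf{Keywords:} Time-fractional systems; Regional controllability;
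Lack of exact controllability; Hilbert uniqueness method.
\end{abstract}


\section{Introduction}

A control system is exactly controllable when every target can be attained at a
prescribed time, and approximately controllable when every target can be approached.
For linear systems the two notions agree in finite dimension, but they are far apart
for diffusion equations. The distinction remains in regional problems, where the
target is prescribed only on a part $\omega$ of the domain or on a part $\varGamma$ of
its boundary. For time-fractional diffusion such problems are treated in \cite{GCK},
and a common tool is the Hilbert Uniqueness Method (HUM) of Lions \cite{Lions}.

Tajani, El Alaoui and Torres applied this method to a semilinear Riemann--Liouville
system with finitely many actuators \cite{TET}. Their main result, Theorem~3.3 there,
concerns orders in $(2/3,1]$ and Lipschitz nonlinearities with a quadratic bound. It
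states that approximate controllability of the linear part in $\omega$ implies exact
controllability of the semilinear system in $\omega$. The argument combines a nonlinear
Gronwall inequality with the theorems of Arzel\`a--Ascoli and Schauder.

Obstructions to statements of this type are classical. Triggiani showed that a linear
system in infinite dimension is not exactly controllable through a compact control
operator \cite{Tri}. Ball, Marsden and Slemrod used compactness and Baire's theorem for
bilinear systems \cite{BMS}, and Dirr extended their result to semilinear ones
\cite{Dirr}. Closest to our negative result is the note of Pierri, O'Regan and
Prokopczyk, who proved a lack of exact controllability for abstract integral equations
and used it to point out an error that recurs in the literature, fractional problems
included \cite{POP}. Recently, Chorfi, Et-tahri and Maniar disproved a different
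assertion, on null controllability of the Caputo heat equation \cite{CEM}.

On the positive side, approximate controllability under bounded nonlinear
perturbations goes back at least to Zhou \cite{Zhou}; see also \cite{Seid,LMS}.
Zuazua combined approximate controllability with the exact control of a
finite-dimensional projection \cite{Zua97,Zua99}. Mahmudov obtained this combined
property for first-order evolution equations by means of a regularized Gramian, and
expected it to extend to Riemann--Liouville equations \cite{Mah}.

Our aim was a simpler proof of \cite[Theorem~3.3]{TET}. That aim cannot be met, because
the theorem is false. We prove the following instead, always for actuators in
$H^1(\Omega)$, a globally Lipschitz nonlinearity and an order in $(1/2,1]$.
\begin{itemize}
\item The system is never exactly controllable in $\omega$, nor on $\varGamma$ in
dimension at least two (Theorem~\ref{thm:neg}), although the hypotheses of \cite{TET}
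can be satisfied (Corollary~\ref{cor:false}).
\item If the linear part is approximately controllable, a HUM control attains a given
finite-dimensional projection of the target under a smallness condition. For a bounded
nonlinearity and a compact semigroup it does so for all data, with an arbitrarily small
total error (Theorem~\ref{thm:pos}).
\item For $\omega=\Omega$, a rank-one linear term of arbitrarily small norm can destroy
approximate controllability (Proposition~\ref{prop:rank}).
\end{itemize}
The ideas behind both theorems belong to the works cited above. Our contribution is to
test the statement of \cite{TET} against them, and to give short proofs and explicit
examples in its setting. No proof below relies on a result of \cite{TET}.

Section~\ref{sec:2} describes the system and proves two lemmas. Section~\ref{sec:3}
contains the two theorems and locates the step of \cite{TET} that fails. The
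counterexamples are in Section~\ref{sec:4}, and Section~\ref{sec:5} concludes.


\section{Problem Setting and Preliminaries}
\label{sec:2}

We first fix the fractional operators. All spaces are real.

\begin{definition}[See \cite{KST}]
For $\beta>0$ and $0<\alpha\le1$, the Riemann--Liouville integral and derivative are
$$
\mathrm{I}^\beta_{0^+}y(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}y(s)\,ds,
\qquad
{}^{RL}\mathrm{D}^\alpha_{0^+}=\frac{d}{dt}\,\mathrm{I}^{1-\alpha}_{0^+},
$$
where $\mathrm{I}^0_{0^+}$ is the identity. The right-sided operators, with subscript
$T^-$, are obtained by the reflection $t\mapsto T-t$.
\end{definition}

Let $\Omega\subset\R^n$ be a bounded smooth domain, $T>0$ and $1/2<\alpha\le1$. Put
$$
X=H^1(\Omega),\qquad \XX=L^2(0,T;X),\qquad \U=L^2(0,T;\R^m).
$$
For $y_0\in X$ and $u\in\U$, the system of \cite{TET} is
\begin{equation}
\label{sys}
{}^{RL}\mathrm{D}^\alpha_{0^+}y=Ay+Ny+Bu\quad\text{on }(0,T],
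\qquad
\lim_{t\to0^+}\mathrm{I}^{1-\alpha}_{0^+}y(t)=y_0 .
\end{equation}
The following assumptions are in force throughout. The operator $A$, whose domain
carries the Neumann condition, generates a $C_0$-semigroup $S$ on $X$. The operator
$B:\R^m\to X$ is linear, hence bounded. The map $N:X\to X$ satisfies
$\|Ny-Nz\|\le\ell\|y-z\|$ for all $y,z\in X$.

For $\alpha=1$ let $P=S$. For $\alpha<1$ let
\begin{equation}
\label{P}
P(t)=\alpha t^{\alpha-1}\int_0^\infty\theta\,\phi_\alpha(\theta)S(t^\alpha\theta)\,d\theta,
\end{equation}
where $\phi_\alpha$ is the Wright probability density on $(0,\infty)$, whose $j$th
moment is $j!/\Gamma(1+\alpha j)$ \cite[Appendix~F]{Mai}. Expanding the exponential gives
\begin{equation}
\label{ML}
\alpha\int_0^\infty\theta\,\phi_\alpha(\theta)e^{z\theta}\,d\theta
=\sum_{j\ge0}\frac{z^j}{\Gamma(\alpha j+\alpha)},\qquad z\in\R .
\end{equation}
Since $\|S(t)\|$ grows at most exponentially, it follows that $P$ is strongly
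continuous on $(0,T]$ and that $\|P(t)\|\le Mt^{\alpha-1}$ there, for some $M$.
For $f\in\XX$ set
$$
(Vf)(t)=\int_0^tP(t-s)f(s)\,ds,\qquad Wf=(Vf)(T).
$$
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{CS}
\|(Vf)(t)\|\le\kappa\|f\|_\XX\quad(0\le t\le T),
\qquad \kappa=\frac{MT^{\alpha-1/2}}{\sqrt{2\alpha-1}} .
\end{equation}
The function $Vf$ is continuous when $f$ is continuous with compact support in $(0,T)$,
and so for every $f\in\XX$ by \eqref{CS} and density.

\begin{definition}[See \cite{TET}]
A mild solution of \eqref{sys} is a function $y_u\in\XX$ such that
\begin{equation}
\label{mild}
y_u=P(\cdot)y_0+VBu+VNy_u .
\end{equation}
The right-hand side is continuous on $(0,T]$, and its value at $T$ is denoted by $y_u(T)$.
\end{definition}

Existence and uniqueness follow from Bielecki's device of an exponentially weighted norm.

\begin{lemma}
\label{lem:wp}
For each $g\in\XX$, the equation $y=g+VNy$ has exactly one solution $y=\Phi(g)$ in $\XX$.
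The map $\Phi$ is Lipschitz, with a constant depending only on $\alpha$, $T$, $M$ and
$\ell$. In particular, $y_u=\Phi(P(\cdot)y_0+VBu)$.
\end{lemma}

\begin{proof}
Give $\XX$ the equivalent norm $\|e^{-\sigma t}y\|_\XX$, with $\sigma>0$. By Young's
convolution inequality, the Lipschitz constant of $VN$ for this norm is at most
$$
\ell M\int_0^\infty t^{\alpha-1}e^{-\sigma t}\,dt=\ell M\,\Gamma(\alpha)\sigma^{-\alpha}.
$$
Choose $\sigma$ so that this is at most $1/2$. The contraction principle gives $\Phi$,
which is $2$-Lipschitz for the weighted norm and hence $2e^{\sigma T}$-Lipschitz for the
usual one.
\end{proof}

\begin{lemma}
\label{lem:cpt}
The operators $WB:\U\to X$ and $VB:\U\to\XX$ are compact. If $S(t)$ is compact for all
$t>0$, then $W:\XX\to X$ is compact as well.
\end{lemma}

\begin{proof}
Let $k$ be a Bochner square-integrable function on $(0,T)$ with values in the compact
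operators between two Hilbert spaces. The operator $f\mapsto\int_0^Tk(s)f(s)\,ds$,
acting on square-integrable $f$, has norm at most $\|k\|_{L^2}$. It is compact when $k$
is a simple function, and therefore always, because simple functions are dense.

For $WB$ take $k(s)=P(T-s)B$. For $VB$ let $k(s)$ send $v\in\R^m$ to the element
$t\mapsto\mathbf 1_{\{t>s\}}P(t-s)Bv$ of $\XX$, so that $\|k(s)\|\le\kappa\|B\|$.
Both kernels are strongly continuous, the second by continuity of translations in $L^2$.
As their domain is $\R^m$, they are norm continuous and have compact values.

For $W$ take $k(s)=P(T-s)$. A compact semigroup is norm continuous on $(0,\infty)$
\cite[Chapter~2, Theorem~3.2]{Pazy}. Hence the integral \eqref{P} converges in operator
norm, $P(t)$ is compact, and $P$ is norm continuous on $(0,T]$ by dominated convergence.
\end{proof}


\section{The Regional and Boundary Controllability Problems}
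\label{sec:3}

The internal and boundary problems can be handled together. Let $C:X\to Y$ be either of
the following bounded surjections of Hilbert spaces:
\begin{itemize}
\item the restriction $\chi_\omega$ onto $Y=H^1(\omega)$, where $\omega\subseteq\Omega$
is a nonempty open set with Lipschitz boundary;
\item the trace onto $Y=H^{1/2}(\varGamma)$, where $\varGamma\subseteq\partial\Omega$ is
nonempty and relatively open, and $H^{1/2}(\varGamma)$ is the space of restrictions of
$H^{1/2}(\partial\Omega)$ with the quotient norm.
\end{itemize}
The space $Y$ is infinite-dimensional in the first case, and in the second when $n\ge2$.

\begin{definition}
\label{def:ctrl}
Given $y_0$, let $\mathcal R=\{Cy_u(T):u\in\U\}$. System \eqref{sys} is exactly
controllable (in $\omega$, or on $\varGamma$) if $\mathcal R=Y$, and approximately
controllable if $\mathcal R$ is dense in $Y$.
\end{definition}

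By \eqref{mild} and Lemma~\ref{lem:wp},
\begin{equation}
\label{split}
Cy_u(T)=Hu+R(u),\qquad H=CWB,\qquad R(u)=CP(T)y_0+CWN\Phi\bigl(P(\cdot)y_0+VBu\bigr).
\end{equation}
The map $R:\U\to Y$ is continuous. The linear part of \eqref{sys}, obtained for $N=0$, is
approximately controllable exactly when $\Ima H$ is dense, that is, when $H^*$ is injective.

By a \emph{HUM control} we mean an element of $\Ima H^*$, namely
\begin{equation}
\label{hum}
u^*(t)=(H^*\varphi_T)(t)=B^*P(T-t)^*C^*\varphi_T,\qquad\varphi_T\in Y.
\end{equation}
In \cite{TET} this control is written $B^*\,{}^{RL}\mathrm{D}^{1-\alpha}_{T^-}\varphi$,
where $\varphi(t)=(\mathrm{I}^{1-\alpha}_{0^+}P^*)(T-t)\,C^*\varphi_T$ is the mild solution
of the backward Caputo problem for $A^*$ with final value $C^*\varphi_T$. The two
expressions agree, because the derivative of order $1-\alpha$ undoes the integral of that
order. Formula \eqref{hum} makes sense for every $\varphi_T$, and we do not require
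$C^*\varphi_T\in D(A^*)$.

The hypotheses and the main assertion of \cite{TET} are as follows.
\begin{itemize}
\item[$(H_0)$] There are $L,K\ge0$ with $\|Ny\|\le L\|y\|+K\|y\|^2$ for all $y\in X$.
\item[$(H_1)$] $2/3<\alpha\le1$.
\end{itemize}

\begin{claim}[{\cite[Theorem~3.3]{TET}}]
Under $(H_0)$ and $(H_1)$, approximate controllability of the linear part in $\omega$
implies exact controllability of \eqref{sys} in $\omega$, by HUM controls.
\end{claim}

In our setting the conclusion of the Claim never holds, even if all controls are allowed.

\begin{theorem}
\label{thm:neg}
Let $1/2<\alpha\le1$, let $B:\R^m\to X$ be linear and let $N$ be globally Lipschitz.
For every $T>0$ and $y_0\in X$, the set $\mathcal R$ is contained in a countable union of
compact subsets of $Y$, and so is meagre if $\dim Y=\infty$. Thus \eqref{sys} is not
exactly controllable in $\omega$ and, if $n\ge2$, not exactly controllable on $\varGamma$.
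\end{theorem}

\begin{proof}
By \eqref{split}, $Cy_u(T)$ is the value at $(WBu,VBu)$ of a continuous map from
$X\times\XX$ to $Y$. By Lemma~\ref{lem:cpt}, this pair stays in a compact set when
$\|u\|\le j$, and hence so does $Cy_u(T)$. Take the union over $j\in\mathbb N$. Compact
subsets of an infinite-dimensional Hilbert space are nowhere dense, so Baire's theorem
gives $\mathcal R\ne Y$.
\end{proof}

Section~\ref{sec:4} shows that the hypotheses of the Claim can be met, which completes its
refutation.

\begin{remark}
The argument of \cite{TET} fails where the operator called $C_l$ is inverted, in passing
from equation (13) to equation (14) there. In our notation $C_l=\chi_\omega^*H(WB)^*$.
Its range lies in $\chi_\omega^*(\Ima H)$, and this remains so if its domain is completed
for the HUM norm $\|(WB)^*\cdot\|_\U$. As $\chi_\omega^*$ is injective, the term
$C_l^{-1}\chi_\omega^*y_d$ is undefined unless the target $y_d$ belongs to the meagre
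set $\Ima H$.
\end{remark}

\begin{remark}
Definition~2.12 of \cite{TET} allows a tolerance $\varepsilon\ge0$ in approximate
controllability. Proposition~2.13 there shows that $\varepsilon>0$ is meant, as in
Definition~\ref{def:ctrl}. If $\varepsilon=0$ were intended, Theorem~\ref{thm:neg} with
$N=0$ would show that no system \eqref{sys} meets the hypothesis, and the Claim would
be vacuous.
\end{remark}

We turn to what HUM controls do achieve. Hypothesis $(H_1)$ is not needed.

\begin{theorem}
\label{thm:pos}
Let $1/2<\alpha\le1$, let $B:\R^m\to X$ be linear and let $N$ be globally
$\ell$-Lipschitz. Assume that the linear part of \eqref{sys} is approximately controllable.
Let $\Pi$ be the orthogonal projection of $Y$ onto a finite-dimensional subspace $F$.
\begin{itemize}
\item[(i)] There is $\eta>0$, depending only on $\alpha,T,A,B,C,\ell$ and $F$, with the
following property. If $(H_0)$ holds, and $y_0\in X$ and $y_d\in Y$ satisfy
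$$
L+K\bigl(\|y_0\|+\|y_d\|\bigr)\le\eta,
$$
then $\Pi Cy_{u^*}(T)=\Pi y_d$ for some HUM control $u^*$.
\item[(ii)] Suppose that $\sup_{y\in X}\|Ny\|<\infty$ and that $S(t)$ is compact for $t>0$.
Then for all $y_0\in X$, $y_d\in Y$ and $\varepsilon>0$ there is a HUM control $u^*$ with
$$
\Pi Cy_{u^*}(T)=\Pi y_d\qquad\text{and}\qquad\|Cy_{u^*}(T)-y_d\|\le\varepsilon .
$$
\end{itemize}
\end{theorem}

Before the proof, we reduce both parts to a fixed point problem in finite dimension. Let
$J:Y\to\U$ be a bounded linear operator of finite rank such that
\begin{equation}
\label{J}
\Ima J\subseteq\Ima H^*\qquad\text{and}\qquad\Pi HJ=\Pi .
\end{equation}
Every solution of
\begin{equation}
\label{fix}
u=J\bigl(y_d-R(u)\bigr)
\end{equation}
is a HUM control. By \eqref{split}, its error is
\begin{equation}
\label{err}
y_d-Cy_u(T)=(I-HJ)\bigl(y_d-R(u)\bigr),
\end{equation}
and $\Pi$ annihilates this vector. One operator satisfying \eqref{J} is at hand. Since
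$H^*$ is injective, $\Lambda=\Pi HH^*|_F$ is positive definite on the finite-dimensional
space $F$, and we may take $J$ equal to
$$
G=H^*\Lambda^{-1}\Pi .
$$

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) Put $d=\|y_0\|+\|y_d\|$ and $\rho=\|y_0\|+\|u\|$. The constants $c_1,c_2,c$ below depend
only on the data listed in the statement. By $(H_0)$ we have $N0=0$, so $\Phi(0)=0$, and
Lemma~\ref{lem:wp} gives $\|Ny_u\|_\XX\le c_1\rho$. Then \eqref{CS} and \eqref{mild} give
$\|y_u(t)\|\le c_2\rho\,t^{\alpha-1}$ on $(0,T]$. Using $(H_0)$ again,
$$
\|WNy_u\|\le M\int_0^T(T-s)^{\alpha-1}
\bigl(Lc_2\rho\,s^{\alpha-1}+Kc_2^2\rho^2s^{2\alpha-2}\bigr)\,ds .
$$
The integral converges because $\alpha>1/2$. Hence, for some $c\ge1$,
$$
\|G(y_d-R(u))\|\le c\,(d+L\rho+K\rho^2).
$$
Take $\eta=1/(36c^2)$ and $r=3cd$. If $\|u\|\le r$, then $\rho\le2r$, and each of $cd$,
$cL\rho$ and $cK\rho^2$ is at most $r/3$. So $u\mapsto G(y_d-R(u))$ maps the closed ball of
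radius $r$ in $\Ima G$ continuously into itself. Brouwer's theorem solves \eqref{fix}
with $J=G$.

(ii) The functions $Ny_u$, $u\in\U$, form a bounded subset of $\XX$. By Lemma~\ref{lem:cpt},
the set $Z=\{y_d-R(u):u\in\U\}$ is therefore relatively compact. The operator $HH^*$ is
self-adjoint and injective, so it has dense range. Cover $Z$ by finitely many balls of radius
$\varepsilon/(1+\|HG\|)$ with centres in $\Ima HH^*$, and let $\Pi_1$ be the orthogonal
projection onto the span of the centres. Lifting a basis of this span to $\Ima H^*$ gives a
bounded operator $J_1:Y\to\Ima H^*$ of finite rank with $HJ_1=\Pi_1$. Set
$J=J_1+G(I-\Pi_1)$. Then
$$
I-HJ=(I-HG)(I-\Pi_1),
$$
so \eqref{J} holds and $\|(I-HJ)z\|\le\varepsilon$ for all $z\in Z$. The continuous map
$u\mapsto J(y_d-R(u))$ takes its values in the bounded subset $J(Z)$ of $\Ima J$. Brouwer's
theorem, on a closed ball of $\Ima J$ containing $J(Z)$, solves \eqref{fix}. Both conclusions
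follow from \eqref{err}.
\end{proof}

Theorem~\ref{thm:pos} concludes less than the Claim, and each of its parts has an additional
hypothesis. Its proof keeps the scheme of \cite{TET}, a fixed point of an inverted Gramian, but
inverts only in finite dimension. This makes the inversion legitimate, and it removes the need
for the nonlinear Gronwall inequality, the equicontinuity estimates and Schauder's theorem.
Part~(ii) is a regional, fractional counterpart of the result of \cite{Mah} for bounded
nonlinearities, with $J$ in place of the regularized Gramian.


\section{Counterexamples}
\label{sec:4}

Both examples have the same linear part. Let $(e_k)_{k\ge0}$ be an orthonormal basis of $X$
made of Neumann eigenfunctions, with $-\Delta e_k=\mu_ke_k$ and $0=\mu_0\le\mu_1\le\cdots$.
If the $\mu_k$ are distinct, as for $\Omega=(0,\pi)$, put $\lambda_k=\mu_k$. Otherwise put
$\lambda_k=\mu_k+k/(k+1)$. In both cases $0=\lambda_0<\lambda_1<\cdots$ and
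$\lambda_k\to\infty$. Take $m=1$ and
\begin{equation}
\label{AB}
S(t)e_k=e^{-\lambda_kt}e_k,\qquad Bv=vb,\qquad
b=\sum_{k\ge0}b_ke_k,\qquad b_k=2^{-k}e^{-\lambda_k^2}.
\end{equation}
The semigroup is compact. Its generator $A$ is the Neumann Laplacian in the first case, and a
bounded perturbation of it in the second. By \eqref{ML}, or directly if $\alpha=1$,
\begin{equation}
\label{pk}
P(t)e_k=p_k(t)e_k,\qquad
p_k(t)=\sum_{j\ge0}\frac{(-\lambda_k)^j\,t^{\alpha j+\alpha-1}}{\Gamma(\alpha j+\alpha)} .
\end{equation}

\subsection{Example 1: Failure of Exact Controllability}

For $\alpha=1$, the next statement is a case of Fattorini's criterion \cite{Fat}. The fast decay
of $b_k$ allows a direct proof for all our orders.

\begin{proposition}
\label{prop:approx}
For every $T>0$ and $1/2<\alpha\le1$, the linear system given by \eqref{AB} is approximately
controllable in $\omega$ and on $\varGamma$.
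\end{proposition}

\begin{proof}
As $C$ is onto, it suffices to show that $\Ima WB$ is dense in $X$. Let $z$ be orthogonal to
it, and put $a_k=b_k\langle z,e_k\rangle$. Then $\langle P(t)b,z\rangle=0$ on $(0,T)$, that is,
\begin{equation}
\label{double}
\sum_{k\ge0}a_k\sum_{j\ge0}\frac{(-\lambda_k\tau)^j}{\Gamma(\alpha j+\alpha)}=0,
\qquad0<\tau<T^\alpha .
\end{equation}
For $\lambda\ge0$ we have
$\lambda^je^{-\lambda^2}\le\int_{\lambda^2}^\infty s^{j/2}e^{-s}\,ds\le\Gamma(1+j/2)$, whence
$$
\sum_{k\ge0}|a_k|\lambda_k^j\le2\|z\|\,\Gamma(1+j/2).
$$
Since $\alpha>1/2$, Stirling's formula shows that the double series in \eqref{double} converges
absolutely for every $\tau$. It is thus a power series vanishing on an interval, and
$\sum_ka_k\lambda_k^j=0$ for all $j\ge0$. The same rearrangement, with $j!$ in the denominator,
now gives $\sum_ka_ke^{-\lambda_k\tau}=0$ for all $\tau>0$. If $a_i$ were the first nonzero
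coefficient, multiplying by $e^{\lambda_i\tau}$ and letting $\tau\to\infty$ would give $a_i=0$.
Hence all $a_k$ vanish, and $z=0$.
\end{proof}

\begin{corollary}
\label{cor:false}
Theorem~3.3 of \cite{TET} is false. For $A$ and $B$ given by \eqref{AB}, any $T>0$, any
$\alpha\in(2/3,1]$ and any globally Lipschitz $N$ with $N0=0$, its hypotheses hold and its
conclusion fails for every $y_0$.
\end{corollary}

\begin{proof}
Hypothesis $(H_0)$ holds with any $L\ge\ell$ and any $K\ge0$. Apply
Proposition~\ref{prop:approx} and Theorem~\ref{thm:neg}.
\end{proof}

For instance, with $Ny=y/(1+\|y\|)$ the system is approximately controllable in $\omega$, by
Theorem~\ref{thm:pos}(ii), but not exactly controllable there.

When $N=0$, $y_0=0$ and $\omega=\Omega$, an unreachable target can be written down without
Baire's theorem. Indeed,
$$
|\langle y_u(T),e_k\rangle|=b_k\Bigl|\int_0^Tp_k(T-s)u(s)\,ds\Bigr|\le\kappa\,b_k\|u\| .
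$$
Reaching $y_d=\delta\sum_k2^{-k}e_k$, with $\delta>0$ however small, would require
$\kappa\|u\|\ge\delta e^{\lambda_k^2}$ for every $k$.

\subsection{Example 2: Failure of Approximate Controllability}

One might hope to save the Claim by writing ``approximate'' for ``exact'' in its conclusion.
This fails too.

\begin{proposition}
\label{prop:rank}
Let $A$ and $B$ be given by \eqref{AB}, and let $1/2<\alpha\le1$, $\omega=\Omega$ and $y_0=0$.
For $k\ge1$ put
$$
Ny=\lambda_kb_k\langle y,e_0\rangle e_k .
$$
Then $N$ is $1$-Lipschitz and satisfies $(H_0)$ with $K=0$ and $L=\lambda_kb_k$, which tends to
$0$ as $k\to\infty$. For every $T>0$, the set $\mathcal R$ lies in the closed hyperplane
orthogonal to $e_k-b_ke_0$.
\end{proposition}

\begin{proof}
The assertions on $N$ follow from $\|N\|=\lambda_kb_k\le2^{-k}$. Convolution with $p_0$ is the
operator $\mathrm{I}^\alpha_{0^+}$, so termwise integration of \eqref{pk} gives
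$p_k+\lambda_k\,p_k*p_0=p_0$. Since $b_0=1$, the components of \eqref{mild} along $e_0$ and
$e_k$ are
$$
\langle y_u,e_0\rangle=p_0*u,\qquad
\langle y_u,e_k\rangle=p_k*\bigl(b_ku+\lambda_kb_k\,p_0*u\bigr)=b_k\,p_0*u .
$$
Thus $\langle y_u(T),e_k-b_ke_0\rangle=0$ for every control $u$.
\end{proof}

Consequently, boundedness of $N$ in Theorem~\ref{thm:pos}(ii) cannot be replaced by $(H_0)$,
however small $L$ and $K$ are. Taking $F=\operatorname{span}\{e_0,e_k\}$ and $y_d=\delta e_k$
with $\delta>0$, we also see that the smallness condition in part~(i) cannot be dropped, and
that $\eta$ cannot be chosen independently of $F$.


\section{Conclusion}
\label{sec:5}

The exact controllability theorem of \cite{TET} is false, and so is the variant that concludes
only approximate controllability. With finitely many actuators in $H^1(\Omega)$ and a globally
Lipschitz nonlinearity, the states reachable in $\omega$ form a meagre set. When the linear part
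is approximately controllable, HUM controls still attain finite-dimensional projections of the
target under a smallness condition. They do so for all data, and approximate the whole target,
if the nonlinearity is bounded and the semigroup is compact.

Our theorems do not cover the logistic term simulated in \cite{TET}, which is not globally
Lipschitz. Nor do they cover the indicator and Dirac actuators used there, which do not belong
to $H^1(\Omega)$. We make no claim about the approximate controllability of those models.


\end{document}
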